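# The Index of an Adaptive Varying-Coefficient Linear Model: Minimax Rates under Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax exponent for estimating the index of an adaptive varying-coefficient linear model of fixed dimension, when the coefficient functions are Hölder continuous of any order $s\in(0,1]$. Suppose that the observations are independent, the errors are Gaussian, the design density is unknown but bounded above and below, and the regression function is uniformly non-degenerate. Then the minimax risk is $n^{-\nu(s)+o(1)}$, where $\nu(s)$ equals $1/2$ for $s\ge1/2$, $s$ for $1/4\le s\le1/2$, and $2s/(4s+1)$ for $s\le1/4$. In particular the root-$n$ rate is attainable for $s>1/2$ and unattainable for $s<1/2$. The same rates hold in the single-index model. If the regression function is only kept away from the non-identifiable ones, the exponent is divided by three. The upper bounds for $s\ge1/4$ are attained by one estimator that needs no bandwidth and no starting value. They remain valid for dependent data with martingale difference errors under a minorization condition on the design.

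*Key words and phrases:* Adaptive varying-coefficient model, balancing weights, minimax rate, root-$n$ consistency, single-index model, unknown design.

## 1. Introduction

This paper concerns the index $\alpha$ in the model

$$Y_t=m(X_t)+\varepsilon_t,\qquad m(x)=a(\alpha^\top x)+b(\alpha^\top x)^\top x. \tag{1.1}$$

Here $X_t\in\mathbb R^d$ with $d\ge2$ fixed, $\alpha$ is an unknown unit vector, and the functions $a$ and $b$ are unknown. The case $b=0$ is the single-index model. Model (1.1) was studied by Xia and Li (1999) and by Fan, Yao and Cai (2003). Lu, Tjøstheim and Yao (2007) developed root-$n$ asymptotics for its profile least squares estimator, for mixing data and twice differentiable coefficients, without assuming a good pilot estimator.

The appeal of the model is that $\alpha$ should be estimable at the parametric rate although the coefficients and the design are unknown. We ask when this is true, and what the rate is when it is false. The root-$n$ theory for unknown designs rests on smooth links; see Ichimura (1993), Härdle, Hall and Ichimura (1993), Hristache, Juditsky and Spokoiny (2001), and Cui, Härdle and Zhu (2011). In the single-index model, smoothness can be traded for elliptical symmetry of the design (Li and Duan (1989); Eftekhari, Banerjee and Ritov (2021)). The minimax results of Gaïffas and Lecué (2007) and Lepski and Serdyukova (2014) concern the regression function and not the index. Ma and Cai (2025) use a rank monotonicity condition, and point out that index plug-in estimation without it is unsettled for smoothness below one. We know of no earlier determination of the minimax rate for the index with a rough link and an unknown design.

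We find that the rate has three phases. Let $a$ and $b$ be $s$-Hölder, and let the design density be unknown but bounded above and below. For independent data with Gaussian errors and a non-degenerate $m$, the minimax risk is $n^{-\nu(s)+o(1)}$, where

$$\nu(s)=\begin{cases}1/2,& 1/2\le s\le 1,\\ s,&1/4\le s\le1/2,\\ 2s/(4s+1),&0<s\le1/4.\end{cases} \tag{1.2}$$

The slow phases are caused by ignorance of the design. With a known density the root-$n$ rate holds for every $s$, whereas our lower bounds use only densities within a factor $1+O(1/\log n)$ of the uniform one. For $s<1/2$, the exponent (1.2) is strictly smaller than the exponent $2s/(2s+1)$ familiar from functionals with one $s$-smooth and one merely bounded nuisance function (Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)). The reason is that the direction in which $m$ is rough is itself unknown, and the design can imitate roughness in a second direction. We also show that identifiability alone does not give these rates uniformly. Under it the exponent is $\nu(s)/3$, so that the best uniform rate is $n^{-1/6}$ even for Lipschitz coefficients.

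The proofs rest on two lemmas. The first estimates linear functionals of $m$ by choosing the signs of the observations one at a time. It combines balancing weights (Hirshberg and Wager (2021)), the potential method of Blackwell (1956) and Spencer (1977), and the Fourier representation of Barron (1993). The functionals are average derivatives, in the tradition of Härdle and Stoker (1989) and Li (1992). The second lemma gives the lower bounds. Priors that tie the design to the regression function go back to Ritov and Bickel (1990) and Robins et al. (2009). Close pairs, matching on small clusters of design points, and the denominator $4s+1$ occur in the work of Shen, Gao, Witten and Han (2020) on variance estimation. The new device here is a random design under which the posterior mean solves an interpolation problem exactly on every small tree of sample points.

Section 2 defines the estimators and Section 3 states the results. The two lemmas are proved in Section 4 and the theorems in Section 5. A Fourier approximation is deferred to the Appendix.

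## 2. Estimation Procedure

Let $B$ be the closed unit ball of $\mathbb R^d$, $|B|$ its volume, and $B_0$ the open ball of radius $1/4$ about the origin. We use (1.1) only for $x\in B$. The component of $b$ along $\alpha$ can be absorbed in $a$, so we assume $b(z)\perp\alpha$. For a unit vector $\beta$ put $P_\beta=I-\beta\beta^\top$. The loss is

$$\delta(\alpha,\beta)=|P_\beta\alpha|,$$

the sine of the angle between $\alpha$ and $\beta$. It is a metric on lines.

For $\phi\in C_c^\infty(B_0)$ define

$$G(\phi)=\int m\,\nabla\phi,\qquad H(\phi)=\int m\,\nabla^2\phi .$$

Since $m$ is affine on each hyperplane orthogonal to $\alpha$, we have $P_\alpha H(\phi)P_\alpha=0$. If $b=0$, then also $P_\alpha G(\phi)=0$.

Fix a sequence $\phi_1,\phi_2,\dots$ with dense span in $C_c^\infty(B_0)$ and $\|\phi_i\|_{C^2}\le2^{-i}$, such that every first partial derivative of a member is a multiple of a member. With $\|\cdot\|$ the Frobenius norm, put

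$$Q(\beta)=\Big\{\sum_i\|P_\beta H(\phi_i)P_\beta\|^2\Big\}^{1/2},\qquad Q_{\rm si}(\beta)=\Big\{\sum_i|P_\beta G(\phi_i)|^2\Big\}^{1/2}. \tag{2.1}$$

**Procedure A.** Let $c_0$ be a lower bound for the design density on $B$. Let $\mathcal E$ consist of the functions $\cos(k^\top x)$ and $\sin(k^\top x)$ with $k\in\mathbb Z^d$ and $|k|\le3n$. For $e\in\mathcal E$ with frequency $k_e$, put $\pi_e=(1+|k_e|)^{-d-1}$.

1. Given a bounded function $\psi\ne0$ supported in $B$, put $K=\|\psi\|_\infty/c_0$ and $I_0(e)=0$. For $t=1,\dots,n$, set
$$q_t(x)=\sum_{e\in\mathcal E}\pi_e\sinh\Big\{\frac{I_{t-1}(e)}{K\sqrt n}\Big\}e(x),\qquad w_t=-K\,1\{X_t\in B\}\operatorname{sign}q_t(X_t),$$
$$I_t(e)=I_{t-1}(e)+w_te(X_t)-\int\psi e . \tag{2.2}$$
Estimate $\int m\psi$ by $n^{-1}\sum_tw_tY_t$.

2. Apply Step 1 to each entry of $\nabla^2\phi_i$ for $i\le\log_2n$, obtaining $\widehat H(\phi_i)$. For larger $i$ put $\widehat H(\phi_i)=0$.

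3. Substitute these matrices in (2.1), and let $\widehat\alpha$ minimise the resulting function $\widehat Q$ over the sphere.

For the single-index model, use $\nabla\phi_i$ and $Q_{\rm si}$ instead. The procedure does not use the smoothness of $a$ and $b$.

When $s<1/4$, more can be learned from the rare pairs of observations whose indices differ by much less than $1/n$.

**Procedure B.** Put

$$h=n^{-2/(4s+1)},\quad \rho=h^s,\quad \ell=\log n,\quad r=1/\lceil \ell^d\rceil,\quad W(x)=\exp\{-4\ell(|x|-1/2)_+\}.$$

Let $\mathcal N$ be a minimal $h$-net of the sphere. Consider the functions $g:[-1,1]\to\mathbb R^d$ bounded by the constant $L$ of (C1) below, with Lipschitz constant at most $1/(r^2\rho)$. Let $\mathcal G$ be a minimal $\rho$-net of this class in the supremum norm. For the single-index model take $\mathcal G=\{0\}$.

1. Draw $n'$ from the Poisson law with mean $n/2$, and keep the first $n'$ observations. If $n'>n$, return any unit vector.

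2. For $\beta\in\mathcal N$, cut $B$ into the slabs $\{jh\le\beta^\top x<(j+1)h\}$, $j\in\mathbb Z$. From each slab containing exactly two observations, take them in random order as $(X,Y)$ and $(X',Y')$. Retain the pair if $|X-X'|\le r$.

3. Let $(\widetilde\alpha,\widetilde g)$ minimise over $\mathcal N\times\mathcal G$ the ratio
$$\widehat D(\beta,g)=\frac{\sum W(X)\{Y-Y'-g(\beta^\top X)^\top(X-X')\}^2}{\sum W(X)} . \tag{2.3}$$
The sums run over the pairs retained for $\beta$. The ratio is $+\infty$ if there are none.

## 3. Main Results

### 3.1. Conditions and notation

For a function on $[-1,1]$ write $\|g\|_s=\sup|g|+\sup_{z\ne z'}|g(z)-g(z')|/|z-z'|^s$.

**(C1)** (Coefficients) On $B$, the function $m$ has the form (1.1), with $b\perp\alpha$, $\|a\|_s\le L$ and $\|b\|_s\le L$, where $0<s\le1$.

**(C2)** (Dependent data) The pairs $(X_t,Y_t)$ are adapted to a filtration $\{\mathcal F_t\}$. The conditional law of $X_t$ given $\mathcal F_{t-1}$ dominates $c_0$ times Lebesgue measure on $B$, where $c_0>0$. Moreover $E(\varepsilon_t\mid\mathcal F_{t-1},X_t)=0$ and $E(\varepsilon_t^2\mid\mathcal F_{t-1},X_t)\le\sigma^2$.

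**(C3)** (Independent data) The pairs $(X_t,Y_t)$ are i.i.d. The regressor takes values in $B$ and has a density $f$ with $c_0\le f\le c_1$, where $0<c_0<1/|B|<c_1$. The error is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of the regressor.

Clearly (C3) implies (C2). Let $\operatorname{osc}(g)=\sup|g(z)-g(z')|$, the supremum being over $|z|,|z'|\le1/4$. For $\kappa>0$ we consider three sets of triples $(\alpha,a,b)$ satisfying (C1).

- The *identifiable* class $\Theta_{\rm id}$: $\sup_{B_0}|m-p|\ge\kappa$ for every polynomial $p$ of degree at most two.
- The *regular* class $\Theta_{\rm reg}$: the members of $\Theta_{\rm id}$ with $\operatorname{osc}(b)\ge\kappa$.
- The *single-index* class $\Theta_{\rm si}$: $b=0$ and $\operatorname{osc}(a)\ge\kappa$.

The non-identifiable functions in (1.1) are of the form $\alpha^\top x\,\beta^\top x$ plus an affine function (Fan, Yao and Cai (2003, Theorem 1)). Thus $\Theta_{\rm id}$ is a uniform version of their identifiability condition. The class $\Theta_{\rm reg}$ asks in addition that the slope coefficients actually vary.

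Define

$$R_n(\Theta)=\inf_{\bar\alpha}\ \sup_{(\alpha,a,b)\in\Theta}\ \sup_{f}\ E\,\delta(\alpha,\bar\alpha),$$

where the data follow (C3) and the infimum is over all estimators, possibly randomised. Positive constants $c$ and $C$ may change from line to line. They depend only on $d,s,L,\kappa,c_0,c_1,\sigma$, the sequence $\{\phi_i\}$, and the number $\eta$ where it appears. Throughout, $n$ is sufficiently large.

### 3.2. Rates of convergence

**Theorem 3.1.** *There is $\kappa_0=\kappa_0(d,L)>0$ such that, for $0<\kappa\le\kappa_0$ and $0<s\le1$,*

$$R_n(\Theta_{\rm reg})=n^{-\nu(s)+o(1)},\qquad R_n(\Theta_{\rm si})=n^{-\nu(s)+o(1)},\qquad R_n(\Theta_{\rm id})=n^{-\nu(s)/3+o(1)},$$

*with $\nu$ given by (1.2). The factors $n^{o(1)}$ lie between positive constants if $s>1/2$, and between powers of $\log n$ if $s=1/2$ or $s<1/4$.*

This theorem is the combination of the next three. Put

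$$\rho_n=\begin{cases}n^{-1/2},&s>1/2,\\ n^{-1/2}\log^2n,&s=1/2,\\ n^{-s}\log n,&s<1/2.\end{cases}$$

**Theorem 3.2.** *Under (C1) and (C2), Procedure A satisfies $E\delta(\alpha,\widehat\alpha)\le C\rho_n$ on $\Theta_{\rm reg}$ and $E\delta(\alpha,\widehat\alpha)\le C\rho_n^{1/3}$ on $\Theta_{\rm id}$. Its single-index version satisfies the first bound on $\Theta_{\rm si}$.*

**Theorem 3.3.** *Let $s<1/4$. Under (C1) and (C3), the conclusions of Theorem 3.2 hold for Procedure B, with $\rho_n$ replaced by $n^{-2s/(4s+1)}(\log n)^C$.*

**Theorem 3.4.** *Let $\kappa\le\kappa_0$. Then $R_n(\Theta_{\rm reg})$ and $R_n(\Theta_{\rm si})$ are at least $c\underline\rho_n$, and $R_n(\Theta_{\rm id})\ge c\underline\rho_n^{1/3}$, for each of the following choices:*

(i) *$\underline\rho_n=n^{-1/2}$, for any $s$;*

(ii) *$\underline\rho_n=n^{-s-\eta}$, for $1/4\le s<1/2$ and any fixed $\eta>0$;*

(iii) *$\underline\rho_n=n^{-2s/(4s+1)}(\log n)^{-C}$, for $s<1/4$.*

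*These bounds persist if $f$ is required to satisfy $\sup_B\big||B|f-1\big|\le C/\log n$.*

**Remark 1.** If $f$ is known, the weights $w_t=\psi(X_t)/f(X_t)$ give an unbiased estimator of $\int m\psi$ with variance $O(\|\psi\|_\infty^2/n)$. The proof of Theorem 3.2 then gives $\rho_n=n^{-1/2}$ for every $s>0$.

**Remark 2.** Condition (C2) covers autoregressions after thinning. Let $X_t=(Y_{t-1},\dots,Y_{t-d})^\top$, with $m$ locally bounded. Suppose that the innovations are i.i.d. with mean zero, finite variance and a density bounded below on compact sets, and that $X_t$ visits $B$ infinitely often. Let $\tau_1$ be the first visit, and $\tau_{i+1}$ the first visit after time $\tau_i+d$. Given the past at time $\tau_i$, the density of $X_{\tau_i+d}$ is a product of $d$ innovation densities, so it is bounded below on $B$. Hence the pairs $(X_{\tau_i+d},Y_{\tau_i+d})$ satisfy (C2). For a positive Harris recurrent chain they form a positive fraction of the series.

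**Remark 3.** The theorem of Lu, Tjøstheim and Yao (2007) concerns a fixed parameter. The result for $\Theta_{\rm id}$ shows that no root-$n$ bound holds uniformly under identifiability alone. The least favourable functions for (i) are cubic polynomials, so additional smoothness does not help. The exponent $1/6$ has a parallel in the estimation of finite mixtures (Heinrich and Kahn (2018)).

**Remark 4.** For $1/4\le s<1/2$ we determine the exponent but not the factor $n^{o(1)}$. At $s=1/2$ we do not decide whether a logarithm is needed. The upper bound of Theorem 3.3 is proved only for independent, homoscedastic data.

## 4. Two Key Lemmas

### 4.1. Balancing lemma

**Lemma 4.1.** *Under (C1) and (C2), the weights (2.2) satisfy*

$$E\Big|n^{-1}\sum_{t=1}^nw_tY_t-\int m\psi\Big|\le C\|\psi\|_\infty\,\rho_n .$$

**Proof.** Put $\Psi_t=\sum_e\pi_e\cosh\{I_t(e)/(K\sqrt n)\}$. Since $c_0|B|\le1$, the increments of $I_t(e)$ are bounded by $2K$. For $|y|\le2$ we have $\cosh(x+y)\le\cosh x+y\sinh x+Cy^2\cosh x$. Therefore

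$$\Psi_t\le(1+C/n)\Psi_{t-1}+\frac1{K\sqrt n}\Big\{w_tq_t(X_t)-\int\psi q_t\Big\}.$$

The function $q_t$ is $\mathcal F_{t-1}$-measurable. By (C2), the conditional mean of the term in braces is at most

$$-Kc_0\int_B|q_t|+\|\psi\|_\infty\int_B|q_t|=0 .$$

Hence $E\Psi_n\le C\Psi_0\le C$. Jensen's inequality gives $\exp\{E|I_n(e)|/(K\sqrt n)\}\le C/\pi_e$, that is,

$$E|I_n(e)|\le CK\sqrt n\,\log(2+|k_e|). \tag{4.1}$$

Write $m=\sum_e\gamma_ee+m^*$ on $B$, as in Lemma A.1. Then

$$\Big|n^{-1}\sum_tw_tm(X_t)-\int m\psi\Big|\le n^{-1}\sum_e|\gamma_e||I_n(e)|+2K\sup_B|m^*| .$$

By (4.1) and Lemma A.1, the right side has mean at most $CK\rho_n$. Finally, $w_t$ is determined by $\mathcal F_{t-1}$ and $X_t$. So $\sum_tw_t\varepsilon_t$ is a martingale, with variance at most $nK^2\sigma^2$. ∎

### 4.2. Masking lemma

The next lemma says that two close regression functions become indistinguishable after small ridge perturbations in two given directions, together with a small perturbation of the design.

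**Lemma 4.2.** *Let $0<s\le1/2$, $\eta>0$ and $h=\min\{n^{-1-\eta},n^{-2/(4s+1)}\}$. There is $q=q(\eta)$ such that the following holds with $\rho=h^s(\log n)^{-q}$.*

*Let $m_0,m_1$ be bounded measurable functions on $B$, and $\alpha_0,\alpha_1$ unit vectors, all possibly depending on $n$, with*

$$\sup_B|m_0-m_1|\le\rho,\qquad \delta:=\delta(\alpha_0,\alpha_1)\ge c\rho .$$

*Then there is a prior on triples $(f,g_0,g_1)$, with $f$ a density on $B$, such that:*

(a) *$\sup_B\big||B|f-1\big|\le C/\log n$ and $\|g_i\|_s\le C/\log n$ for every triple in its support;*

(b) *if $\mathbb P_i$ is the prior mixture of the laws of $n$ i.i.d. observations with design density $f$, regression function $m_i(x)+g_i(\alpha_i^\top x)$ and $N(0,\sigma^2)$ errors, then the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

**Proof.** Fix an integer $k\ge1/\eta$, and put $u=(m_1-m_0)/\rho$, so that $|u|\le1$.

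*Step 1: a rational function.* Let $\Lambda$ be the finite set of non-zero eigenvalues of Laplacians of multigraphs with at most $4k$ edges. Put $J=|\Lambda|$ and $q=2J+2$. For $p=1,\dots,J$ let $\tau_p=p/\log^2n$, and define

$$\Phi(\lambda)=1-\frac{\prod_{\mu\in\Lambda}(1-\lambda/\mu)}{\prod_{p=1}^J(1+\tau_p\lambda)} .$$

This function equals $1$ on $\Lambda$, vanishes at $0$, is bounded at infinity, and has simple poles at the points $-1/\tau_p$. Its partial fraction expansion is therefore

$$\Phi(\lambda)=\sum_{p=1}^J\beta_p\frac{\tau_p\lambda}{1+\tau_p\lambda},\qquad \beta_p=\frac{\prod_{\mu\in\Lambda}\{1+1/(\tau_p\mu)\}}{\prod_{p'\ne p}(1-p'/p)} . \tag{4.2}$$

In particular,

$$M:=1+\sum_p|\beta_p|\le C(\log n)^{2J},\qquad |\Phi(\lambda)-1|\le M\quad\text{for }\lambda\ge0 .$$

*Step 2: the prior.* Let $V$ be the set of *nodes* $(i,j)$, with $i\in\{0,1\}$, $j\in\mathbb Z$ and $|j|\le h^{-1}+1$. For $x\in B$ put

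$$N_i(x)=\{(i,j),(i,j+1)\},\qquad j=\lfloor\alpha_i^\top x/h\rfloor .$$

For $\xi=(\xi^1,\dots,\xi^J)\in(\mathbb R^V)^J$ define

$$F_\xi(x)=\exp\Big[-\frac12\sum_{p=1}^J\tau_p\sum_{v\in N_0(x)}\sum_{v'\in N_1(x)}\{\xi^p_v-\xi^p_{v'}-u(x)\}^2\Big].$$

Put $Z(\xi)=|B|^{-1}\int_BF_\xi$ and $f=F_\xi/\{|B|Z(\xi)\}$. Let $\varphi$ be the standard normal density on $(\mathbb R^V)^J$. We give $\xi$ the density proportional to $\varphi(\xi)Z(\xi)^n$, and given $\xi$ we draw $X_1,\dots,X_n$ independently from $f$. The factor $Z^n$ cancels the normalisation of $f$, so the joint density is proportional to

$$\varphi(\xi)\prod_{t=1}^nF_\xi(X_t). \tag{4.3}$$

Let $A$ be the matrix with four rows for each $t$, namely the linear forms $y\mapsto y_v-y_{v'}$ on $\mathbb R^V$, with $v\in N_0(X_t)$ and $v'\in N_1(X_t)$. Let $\mathbf u$ have the entry $u(X_t)$ in these four positions. By (4.3), given $\mathbf X=(X_1,\dots,X_n)$, the vectors $\xi^p$ are independent and Gaussian. The covariance matrix of $\xi^p$ is $(I+\tau_pA^\top A)^{-1}\preceq I$, and its mean is $\tau_p(I+\tau_pA^\top A)^{-1}A^\top\mathbf u$. Thus $\Xi=\sum_p\beta_p\xi^p$ is conditionally Gaussian, and (4.2) gives

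$$A\,E(\Xi\mid\mathbf X)=\Phi(AA^\top)\mathbf u . \tag{4.4}$$

Suppose that a sample point shares none of its four nodes with another point. Then $A^\top A$, restricted to these nodes, is the Laplacian of a 4-cycle. By symmetry, the four values of $\Xi$ have a common conditional variance $v_0$, and the difference of the two values on $N_i$ has a conditional variance $\omega^2\le2M^2$. Neither number depends on $i$ or on the point.

Let $\zeta_v$, $v\in V$, be standard normal variables, independent of each other and of $(\xi,\mathbf X)$. For $z=h(j+y)$ with $j\in\mathbb Z$ and $0\le y<1$, put

$$g_i(z)=\rho\big\{(1-y)\Xi_{(i,j)}+y\,\Xi_{(i,j+1)}+\omega\sqrt{y(1-y)}\,\zeta_{(i,j)}\big\}. \tag{4.5}$$

At a sample point of the kind just described, the first two terms in braces have conditional variance $v_0-y(1-y)\omega^2$. So $g_i(\alpha_i^\top X_t)$ has conditional variance exactly $\rho^2v_0$, for both values of $i$.

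*Step 3: truncation.* We claim that the event $\Omega$, on which all $|\xi_v^p|$ and $|\zeta_v|$ are at most $C\sqrt{\log n}$, has probability tending to one if $C$ is large.

By Jensen's inequality, $\int Z^n\varphi\ge\exp(-Cn/\log^2n)$. Hence the prior probability of $\{Z<1/2\}$ is at most $2^{-n}\exp(Cn/\log^2n)$, which tends to zero.

Changing the variables at one node alters $F_\xi\in(0,1]$ only on a slab of width $2h$. It therefore alters $Z$ by at most $Ch$. Fix the variables at the other nodes, and suppose that $Z\ge1/2$ for some value at this node. Since $nh\to0$, the function $Z^n$ then varies by a factor of at most $2$. Consequently

$$P(|\xi_v^p|>y,\ Z\ge1/2)\le2P\{|N(0,1)|>y\}.$$

The number of nodes is polynomial in $n$, so the claim follows by a union bound.

On $\Omega$ we have $\exp(-C/\log n)\le F_\xi\le1$. Also $g_i$ is continuous and, by (4.5),

$$|g_i(z)|\le C\rho M\sqrt{\log n},\qquad |g_i(z)-g_i(z')|\le C\rho M\sqrt{\log n}\,\min\{1,|z-z'|/h\}^{1/2}.$$

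Since $s\le1/2$ and $q=2J+2$, assertion (a) holds on $\Omega$. We take as our prior the law conditioned on $\Omega$. The conditioning changes each mixture by at most $P(\Omega^c)$ in total variation. It is therefore enough to prove (b) for the unconditioned law.

*Step 4: the sample graph.* Call two sample points *$i$-linked* if their sets $N_i$ intersect. An *$i$-cluster* is a connected class for $i$-links, possibly a single point. A *component* is a connected class for links of both kinds. Different components use disjoint nodes, so $A$ is block diagonal over components, apart from zero columns.

Form a bipartite multigraph whose vertices are the clusters. Each sample point is an edge, joining its $0$-cluster to its $1$-cluster. Call a component *good* if it has at most $k$ points and its multigraph has no cycle. Double edges count as cycles.

On a tree, we can assign numbers to the clusters so that the value at the $0$-cluster of $X_t$, minus the value at its $1$-cluster, equals $u(X_t)$ for each $t$. Give each node the value of its cluster. This shows that, on a good component, $\mathbf u$ lies in the range of $A$, which is the range of $AA^\top$. The non-zero eigenvalues of this block of $AA^\top$ belong to $\Lambda$. Hence

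$$\Phi(AA^\top)\mathbf u=\mathbf u\quad\text{on every good component.} \tag{4.6}$$

Let $U_1$ be the number of points outside good components. Let $U_2$ be the number of ordered pairs of distinct points in a common component. Condition on a value of $(\xi,\zeta)$ in $\Omega$. The points are then i.i.d. with bounded density, and a point is linked to a given one with probability at most $Ch$. Counting paths gives

$$EU_2\le\sum_{j\ge1}n^{j+1}(Ch)^j\le Cn^2h .$$

Each point in a component with more than $k$ points belongs to a connected set of $k+1$ points. The expected number of such sets is at most $Cn(nh)^k\le C$.

A cycle in a component with at most $k$ points consists of $2l\le k$ distinct points. Consecutive points have projections within $2kh$ of each other, alternately on $\alpha_0$ and $\alpha_1$. Expose these points in order. The first is unrestricted, and the next $2l-2$ each lie in a prescribed slab. The last lies in the intersection of two slabs, which has probability at most $Ch^2/\delta$. So the expected number of cycles of length $2l$ is at most $C(nh)^{2l}/\delta$. It follows that $EU_1\le C/\delta$.

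Since $P(\Omega)\to1$, we have unconditionally

$$U_1=O_P(1/\delta),\qquad U_2=O_P(n^2h). \tag{4.7}$$

*Step 5: comparison of the mixtures.* The law of $\mathbf X$ is the same under both mixtures. Given $\mathbf X$, the response vector under the $i$th mixture is $N(\mu_i,\sigma^2I+\Sigma_i)$, where $\Sigma_i$ is the conditional covariance matrix of the values $g_i(\alpha_i^\top X_t)$.

By (4.5), the $t$th entry of $(\mu_0-\mu_1)/\rho$ is a convex combination of the four entries of $AE(\Xi\mid\mathbf X)-\mathbf u$ belonging to $t$. By (4.4) and (4.6), it vanishes on good components. On the remaining blocks we use $|\Phi-1|\le M$, and obtain

$$|\mu_0-\mu_1|^2\le4\rho^2M^2U_1 .$$

The matrices $\Sigma_i$ are block diagonal over components, and their entries are bounded by $C\rho^2M^2$. By Step 2, they agree on components consisting of one point. Thus

$$\|\Sigma_0-\Sigma_1\|^2\le C\rho^4M^4U_2 .$$

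For two normal laws with covariance matrices at least $\sigma^2I$, the sum of the two Kullback–Leibler divergences is at most $\sigma^{-2}|\mu_0-\mu_1|^2+\sigma^{-4}\|\Sigma_0-\Sigma_1\|^2/2$. By (4.7), the conditional divergence is therefore

$$O_P\big(\rho^2M^2/\delta+\rho^4M^4n^2h\big).$$

The first term is $O(\rho M^2)=o(1)$. The second is $O\{n^2h^{4s+1}(\log n)^{-8}\}=o(1)$. Pinsker's inequality and bounded convergence now give (b). ∎

## 5. Proofs of the Main Results

The following lemma converts the criteria (2.1) into bounds on the angle.

**Lemma 5.1.** *For every unit vector $\beta$, with $\delta=\delta(\alpha,\beta)$,*

$$Q(\beta)\ge c\delta\ \text{ on }\Theta_{\rm reg},\qquad Q(\beta)\ge c\delta^3\ \text{ on }\Theta_{\rm id},\qquad Q_{\rm si}(\beta)\ge c\delta\ \text{ on }\Theta_{\rm si}.$$

**Proof.** By the Arzelà–Ascoli theorem, the three classes are compact for convergence of $\alpha$ and uniform convergence of $a$ and $b$. All derivatives of $m$ below are distributions on $B_0$.

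On $\Theta_{\rm si}$, each $G(\phi_i)$ is parallel to $\alpha$. So $Q_{\rm si}(\beta)^2=\delta^2\sum_i|G(\phi_i)|^2$. The sum is continuous, and it vanishes only if $m$ is constant on $B_0$. It is therefore bounded below.

Next, since $P_\alpha H(\phi_i)P_\alpha=0$, we can write

$$H(\phi_i)=\alpha v_i^\top+v_i\alpha^\top,\qquad v_i=H(\phi_i)\alpha-\tfrac12\{\alpha^\top H(\phi_i)\alpha\}\alpha .$$

The inequality $\|xy^\top+yx^\top\|^2\ge2|x|^2|y|^2$ gives

$$Q(\beta)^2\ge2\delta^2\sum_i|P_\beta v_i|^2 .$$

The last sum is jointly continuous in $\beta$ and the parameter. It suffices to show that it never vanishes on $\Theta_{\rm reg}$. If it does, the Hessian of $m$ is a scalar distribution times $\alpha\beta^\top+\beta\alpha^\top$. There are two cases.

- If $\beta=\pm\alpha$, then $P_\alpha\nabla m=b(\alpha^\top x)$ is constant on $B_0$. This contradicts $\operatorname{osc}(b)\ge\kappa$.
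- Otherwise, take linear coordinates beginning with $\alpha^\top x$ and $\beta^\top x$. The only non-zero second derivative is $\partial_1\partial_2m$. Every third derivative then vanishes, so $m$ has degree at most two on $B_0$. This is also excluded.

Finally consider $\Theta_{\rm id}$. By compactness, there are $i_0$ and $c>0$ such that, for each member, $|\int m\,\partial_y^3\phi_i|\ge c$ for some $i\le i_0$ and some unit vector $y$. For $\delta>0$ put

$$y_2=(\alpha^\top y)P_\beta\alpha/\delta^2,\qquad y_1=y-y_2 .$$

Then $y_1\perp\alpha$, $y_2\perp\beta$, and both vectors have length at most $2/\delta$. We have

$$\partial_y^3=\partial_{y_1}^2(\partial_{y_1}+3\partial_{y_2})+\partial_{y_2}^2(\partial_{y_2}+3\partial_{y_1}),$$

and $\partial_{y_1}^2m=0$. Hence

$$c\le\big|y_2^\top H\{(\partial_{y_2}+3\partial_{y_1})\phi_i\}y_2\big|\le C\delta^{-3}Q(\beta),$$

because the first partial derivatives of $\phi_1,\dots,\phi_{i_0}$ are multiples of members of the sequence. ∎

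### 5.1. Proof of Theorem 3.2

We have $\sup_\beta|\widehat Q(\beta)-Q(\beta)|\le\sum_i\|\widehat H(\phi_i)-H(\phi_i)\|$. By Lemma 4.1 and the bound $\|\phi_i\|_{C^2}\le2^{-i}$, the right side has mean at most $C\rho_n+C/n$. Since $Q(\alpha)=0$ and $\widehat\alpha$ minimises $\widehat Q$, it follows that $EQ(\widehat\alpha)\le C\rho_n$. Now apply Lemma 5.1, together with Jensen's inequality for the cube root. The argument for $Q_{\rm si}$ is the same. ∎

### 5.2. Proof of Theorem 3.3

We use the notation of Procedure B. Note that $n^2h=\rho^{-4}$, $nh\le1$ and $\rho^2\ge1/n$. The event $n'>n$ has exponentially small probability, so we may work with a Poisson sample.

*Step 1: an oracle inequality.* Put

$$e(x,x')=m(x)-m(x')-g(\beta^\top x)^\top(x-x'),$$

$$D(\beta,g)=\frac1{hr^{d-1}}\sum_{S}\iint_{S\times S}W(x)\,1\{|x-x'|\le r\}\,e(x,x')^2\,dx\,dx',$$

where $S$ runs over the slabs for $\beta$. Let $N=n^2hr^{d-1}=r^{d-1}\rho^{-4}$. The usual entropy bound for Lipschitz functions gives

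$$\log(n|\mathcal N||\mathcal G|)\le\mathcal H:=Cr^{-2}\rho^{-2}.$$

Let $T=\sum W(X)$ and $U=\sum W(X)e(X,X')^2$, with sums over the retained pairs. Different slabs contribute independent, bounded, non-negative terms. Each slab has a bounded expected number of points. The probability that it holds exactly two, ordered and located in $dx$ and $dx'$, is therefore between constant multiples of $n^2dx\,dx'$. So $ET$ is of exact order $N$, and $EU$ is of exact order $ND(\beta,g)$.

By Bernstein's inequality, with probability at least $1-C/n$ and for all $(\beta,g)\in\mathcal N\times\mathcal G$,

$$cN\le T\le CN,\qquad cND-C\mathcal H\le U\le CND+C\mathcal H .$$

Given the design, the error differences $\Delta$ of the retained pairs are independent $N(0,2\sigma^2)$ variables. Since $W\le1$, with probability at least $1-C/n$ we also have, simultaneously for all $(\beta,g)$,

$$\Big|\sum We\Delta\Big|\le C\sqrt{U\mathcal H}\le U/4+C\mathcal H,\qquad \Big|\sum W(\Delta^2-2\sigma^2)\Big|\le C(\sqrt{T\ell}+\ell).$$

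The second bound does not involve $g$, so it needs a union bound over $\mathcal N$ only. Expand (2.3), and use $\mathcal H/N+\sqrt{\ell/N}\le Cr^{-d-1}\rho^2$. This gives

$$cD-Cr^{-d-1}\rho^2\le\widehat D-2\sigma^2\le CD+Cr^{-d-1}\rho^2 .$$

Hence, on an event of probability at least $1-C/n$,

$$D(\widetilde\alpha,\widetilde g)\le C\min_{\mathcal N\times\mathcal G}D+Cr^{-d-1}\rho^2 . \tag{5.1}$$

We work on this event. We may assume that $\delta:=\delta(\alpha,\widetilde\alpha)\ge\rho$, since otherwise the error is already small enough.

*Step 2: absorbing the approximation error.* The class $\mathcal G$ need not approximate $b$ to within $\rho$. We show that any roughness of $b$ that it misses costs more at $\widetilde\alpha$ than near $\alpha$.

Let $\widetilde e$ be the function $e$ for $(\widetilde\alpha,\widetilde g)$. Let $y$ be uniform on the ball of radius $r/2$ in $\widetilde\alpha^\perp$, and put

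$$\bar D=E_y\int_{|x|\le7/8}W(x)\,\widetilde e(x,x+y)^2dx .$$

Moving $x'$ by at most $h$ along $\widetilde\alpha$ changes $\widetilde e(x,x')$ by at most $C\rho$. Therefore

$$\bar D\le C\{D(\widetilde\alpha,\widetilde g)+\rho^2\}. \tag{5.2}$$

Now

$$\widetilde e(x,x+y)+\widetilde e(x,x-y)=2m(x)-m(x+y)-m(x-y).$$

Write $x=z\alpha+p$ with $p\perp\alpha$. For fixed $z$ and $y$, the right side is an affine function of $p$, with slope

$$2b(z)-b(z+\alpha^\top y)-b(z-\alpha^\top y)\in\alpha^\perp .$$

An affine function of $p$ with slope $v$ has squared integral at least $c\ell^{-d-1}|v|^2$ over $|p|\le1/\ell$. On this set $W(x)\ge e^{-4}W(z\alpha)$.

Extend $b$ as a constant beyond $\pm1$, and put $\bar b(z)=E_yb(z+\alpha^\top y)$. Integrate over $|z|\le3/4$ and apply Jensen's inequality. Since $W(z\alpha)\le1/n$ for $|z|\ge3/4$, we obtain

$$\int_{-1}^1W(z\alpha)|b(z)-\bar b(z)|^2dz\le C\ell^{d+1}\bar D+C/n . \tag{5.3}$$

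The variable $\alpha^\top y$ has a unimodal density bounded by $C/(r\delta)$. Hence $\bar b$ is bounded by $L$ and has Lipschitz constant at most $C/(r\delta)\le1/(r^2\rho)$. It also inherits the Hölder bound of $b$.

Choose $g^*\in\mathcal G$ within $\rho$ of $\bar b$, and $\beta^*\in\mathcal N$ within $h$ of $\alpha$. In the single-index case $\bar b=0$, and we take $g^*=0$. If $x$ and $x'$ lie in the same slab for $\beta^*$, then $|\alpha^\top(x-x')|\le3h$. If also $|x-x'|\le r$, the function $e$ for $(\beta^*,g^*)$ satisfies

$$|e(x,x')|\le r\,|b(\alpha^\top x)-\bar b(\alpha^\top x)|+C\rho .$$

Since $W(x)\le W(\alpha\alpha^\top x)$, it follows from (5.3) that

$$D(\beta^*,g^*)\le Cr^2\ell^{d+1}\bar D+C\rho^2 .$$

But $r^2\ell^{d+1}\le\ell^{1-d}\to0$. Combining this with (5.1) and (5.2), and absorbing the term in $\bar D$, we get

$$\bar D\le Cr^{-d-1}\rho^2. \tag{5.4}$$

*Step 3: from local to global differences.* Put $F(x)=m(x)-\widetilde g(\widetilde\alpha^\top x)^\top x$. For $y\perp\widetilde\alpha$ we have $\widetilde e(x,x+y)=F(x)-F(x+y)$.

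The cylinder $\mathcal C=\{|\widetilde\alpha^\top x|\le1/4,\ |P_{\widetilde\alpha}x|\le1/4\}$ contains $B_0$, and $W=1$ on it. Two points in the same cross-section of $\mathcal C$ are joined by $1/r$ equal steps, each of length at most $r/2$. By the Cauchy–Schwarz inequality and a change of variables, the integral of $\{F(x)-F(x')\}^2$ over all such pairs is at most $Cr^{-2}\bar D$.

Thus $F$ lies within $Cr^{-1}\bar D^{1/2}$, in $L^2(\mathcal C)$, of its average over cross-sections. In other words, $m$ lies within this distance of a function that is affine on each cross-section. Such a function contributes zero to $P_{\widetilde\alpha}H(\phi_i)P_{\widetilde\alpha}$. By (5.4),

$$Q(\widetilde\alpha)\le Cr^{-1}\bar D^{1/2}\le\rho(\log n)^C .$$

In the single-index case the approximating function is constant on cross-sections, and the same bound holds for $Q_{\rm si}(\widetilde\alpha)$. Lemma 5.1 completes the proof, since the loss is bounded and the exceptional event has probability $O(1/n)$. ∎

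### 5.3. Proof of Theorem 3.4

Let $(\alpha_0,\gamma_0)$ be an orthonormal pair, and let $(\alpha_1,\gamma_1)$ be its rotation through a small angle $\vartheta$ in its own plane. Put $z_i=\alpha_i^\top x$ and $\lambda=L/100$. Define

$$\begin{aligned}
&m_i=\lambda z_i &&\text{for }\Theta_{\rm si},\\
&m_i=\lambda z_i^2\,\gamma_i^\top x &&\text{for }\Theta_{\rm reg},\\
&m_0=\lambda z_0^2(3z_1-z_0),\quad m_1=\lambda z_1^2(3z_0-z_1) &&\text{for }\Theta_{\rm id}.
\end{aligned}$$

In each case $m_i$ has the form (1.1) with index $\alpha_i$, and its coefficient functions have norm at most $L/2$. For small $\vartheta$, the non-degeneracy conditions of the corresponding class hold with $2\kappa_0$ in place of $\kappa$, where $\kappa_0=\kappa_0(d,L)>0$. In the third case this is because both functions tend to $2\lambda z_0^3$ as $\vartheta\to0$. Adding to $a$ a function of norm $o(1)$ therefore keeps the parameter in its class.

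In the first two cases $\sup_B|m_0-m_1|\le C\vartheta$. In the third,

$$m_1-m_0=\lambda(z_0-z_1)^3,$$

so that $\sup_B|m_0-m_1|\le C\vartheta^3$. Given $\rho\to0$, take $\vartheta=c\rho$ in the first two cases and $\vartheta=c\rho^{1/3}$ in the third, so that $\sup_B|m_0-m_1|\le\rho$.

Let $\mathbb P_0$ and $\mathbb P_1$ be mixtures over parameters with indices $\alpha_0$ and $\alpha_1$. The triangle inequality for $\delta$ shows that every estimator has maximal risk at least

$$\tfrac14\,\delta(\alpha_0,\alpha_1)\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}. \tag{5.5}$$

For (i), take $\rho=\sigma n^{-1/2}$, the uniform design, and no perturbation. The Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$.

For (ii) and (iii), use the mixtures of Lemma 4.2. By part (a) of that lemma, their supports lie in the model. If $s\ge1/4$, then $h=n^{-1-\eta}$ and $\rho\ge n^{-s-\eta}$. If $s<1/4$, choose $\eta$ so small that $h=n^{-2/(4s+1)}$. In each case (5.5) gives the stated bound. ∎

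Theorem 3.1 follows from Theorems 3.2 and 3.4 when $s\ge1/4$, and from Theorems 3.3 and 3.4 when $s<1/4$.

## Appendix

**Lemma A.1.** *Under (C1), $m=\sum_{e\in\mathcal E}\gamma_ee+m^*$ on $B$, where*

$$\sup_B|m^*|\le Cn^{-s},\qquad \sum_e|\gamma_e|\log(2+|k_e|)\le C\sqrt n\,\rho_n .$$

**Proof.** It suffices to treat one term $p(x)g(\alpha^\top x)$, where $p$ is $1$ or a coordinate function and $\|g\|_s\le L$. Extend $g$ to a $2\pi$-periodic function with Hölder norm at most $CL$, and let $\widehat g_j$ be its Fourier coefficients.

Parseval's identity, applied to $g(\cdot+2^{-l})-g$, gives $\sum|\widehat g_j|^2\le C4^{-ls}$ over the block $2^l\le|j|<2^{l+1}$. By the Cauchy–Schwarz inequality, $\sum|\widehat g_j|\le C2^{l(1/2-s)}$ over the same block. This is Bernstein's classical argument. Summing over the blocks,

$$\sum_{|j|\le2n}|\widehat g_j|\log(2+|j|)\le C\sqrt n\,\rho_n . \tag{A.1}$$

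The de la Vallée Poussin mean of order $n$ is a trigonometric polynomial of degree at most $2n$. Its coefficients are bounded in modulus by $|\widehat g_j|$, and it differs from $g$ uniformly by at most $Cn^{-s}$ (Zygmund (2002, Chapter III)). Replace $g$ by this polynomial.

Let $\chi$ be smooth, equal to one on $B$, and supported in $(-\pi,\pi)^d$. The Fourier coefficients of $\chi(x)p(x)\exp(\mathrm ij\alpha^\top x)$ on this cube satisfy

$$|c_{jk}|\le C(1+|k-j\alpha|)^{-d-2},\qquad k\in\mathbb Z^d .$$

For $|j|\le2n$, it follows that

$$\sum_k|c_{jk}|\log(2+|k|)\le C\log(2+|j|),\qquad \sum_{|k|>3n}|c_{jk}|\le Cn^{-2}.$$

Sum over $j$ using (A.1), discard the frequencies $|k|>3n$, and take real parts. The discarded terms contribute at most $Cn^{-3/2}\rho_n\le Cn^{-s}$. ∎
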